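\documentclass[11pt]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\newtheorem{asmp}[thm]{Assumption}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\sj}{\sum_{j=(k-K)_+}^{k}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Linear Convergence for the\\ Proximal Incremental Aggregated Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The proximal incremental aggregated gradient (PIAG) method minimizes a strongly convex average of smooth functions plus a convex regularizer, using component gradients that may be up to $K$ iterations old. Vanli, G\"urb\"uzbalaban and Ozdaglar proved that its iteration complexity in function values is linear in both $K$ and the condition number. We give a short, self-contained proof of their theorem by treating PIAG as an inexact proximal point method. The proof consists of one completed square and one weighted sum. It does not require the components to be convex, and it allows larger step sizes and gives a better contraction factor than the original.
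\end{abstract}

\section{Introduction}
Let $f_1,\dots,f_m:\Real^n\to\Real$ be smooth functions and let $r:\Real^n\to(-\infty,\infty]$ be a convex regularizer. The problem of interest is
\begin{equation}\label{eq:goal}
  \min_{x\in\Real^n} F(x)\triangleq f(x)+r(x), \qquad f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x).
\end{equation}
The PIAG method stores one gradient per component. At iteration $k$, the stored gradient of $f_i$ dates from an iteration $\tau_{i,k}\in[k-K,k]$, and the method computes
\begin{equation}\label{eq:piag}
  g_k=\frac1m\sum_{i=1}^m\nabla f_i(x_{\tau_{i,k}}),\qquad
  x_{k+1}=\argmin_{x\in\Real^n}\Big\{\tfrac12\norm{x-(x_k-\eta g_k)}^2+\eta r(x)\Big\},
\end{equation}
where $\eta>0$ is a fixed step size.

For $\mu$-strongly convex $f$ with condition number $Q$, Vanli, G\"urb\"uzbalaban and Ozdaglar \cite[Theorem 3.4]{stronger} showed that $k$ iterations with a small enough step size reduce the suboptimality by a factor of at least $(1+\eta\mu/16)^k$. The resulting complexity is $\order(Q(K+1)\log(1/\epsilon))$. Their proof rests on four lemmas. Three come from \cite[Lemmas 3.3--3.5]{global}: a descent estimate, a bound on the distance to the solution obtained through an auxiliary full-gradient step, and a longer computation that converts this bound to function values. The fourth is a lemma of Aytekin, Feyzmahdavian and Johansson \cite[Lemma 1]{afj} on perturbed contractions.

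Several other analyses have appeared since. Zhang \cite{zhang} gave a short proof under quadratic growth, later extended in \cite{zdgp}. It combines a delayed three-point inequality, a Lyapunov function involving both values and distances, and the lemma of \cite{afj}. It uses convexity of every $f_i$, and its complexity bound is quadratic in $K$. Feyzmahdavian and Johansson \cite{fj} obtained linear dependence on $K$ under quadratic growth from a more general sequence result, again for convex components. Wu et al.\ \cite{wu} generalized the sequence result further and covered nonconvex components under a proximal Polyak--{\L}ojasiewicz condition, with the root mean square of the Lipschitz constants in place of their mean. For $r=0$, Zhu, Heath and Mitra \cite{zhm} recently gave a short proof based on an approximate descent lemma and a Lyapunov function that carries a weighted window of past gradients.

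In this paper, we prove the theorem of \cite{stronger} directly, with $1+\eta\mu$ in place of $1+\eta\mu/16$ and for a larger range of step sizes. The simplification comes from comparing $g_k$ with the gradient at the \emph{new} iterate $x_{k+1}$ rather than at $x_k$. This exhibits \eqref{eq:piag} as an inexact proximal point step on $F$, and a single subgradient of $F$ then bounds both the progress of the step and the remaining suboptimality. The two bounds add up to an exact difference of squares, whose weighted sum is nonpositive. We need no descent lemma, no estimate of the distance to the solution, no auxiliary iterate and no augmented Lyapunov function, and the regularizer causes no extra work.

The ingredients have precedents. Measuring the error of a proximal point step against the length of that step goes back to Rockafellar \cite{rock}, and Solodov and Svaiter \cite{ss} use a similar difference of squares to control distances. The subgradient at the new iterate is a familiar tool for the proximal gradient method without delays \cite{nesterov}; see \cite{zz} for rates of that method under a Polyak--{\L}ojasiewicz inequality. Bounding the gradient error by the recent steps is standard \cite{gop,global}, and summing with geometric weights is the idea behind \cite[Lemma 1]{afj}. Our contribution is the way these are combined for PIAG. No result from these papers is used in the proof.

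\section{Assumptions}
We work under the assumptions of \cite{stronger}, except that we require neither convexity of the individual $f_i$ nor subdifferentiability of $r$ throughout its domain.

\begin{asmp}\label{asmp:lips}\textbf{(Smooth components)}
For every $i$, the function $f_i$ is differentiable and $\nabla f_i$ is $L_i$-Lipschitz on $\Real^n$.
\end{asmp}

\begin{asmp}\label{asmp:conv}\textbf{(Strong convexity)}
There is $\mu>0$ such that $f-\frac\mu2\norm{\cdot}^2$ is convex.
\end{asmp}

We write $L\triangleq\frac1m\sum_{i=1}^m L_i$ and $Q\triangleq L/\mu$. Since $\nabla f$ is $L$-Lipschitz, $Q\ge1$.

\begin{asmp}\label{asmp:reg}\textbf{(Convex regularizer)}
The function $r$ is proper, closed and convex.
\end{asmp}

Under these conditions the iterates are well defined, $F(x_k)$ is finite for $k\ge1$, and \eqref{eq:goal} has exactly one solution $x^*$. We take $F(x_0)$ to be finite too, as otherwise there is nothing to prove.

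\begin{asmp}\label{asmp:delay}\textbf{(Bounded delay)}
There is an integer $K\ge0$ such that $(k-K)_+\le\tau_{i,k}\le k$ for all $i$ and all $k\ge0$, where $(t)_+\triangleq\max\{t,0\}$.
\end{asmp}

\section{Main Result}
We track the suboptimality, the update direction and the gradient error at the new iterate:
\begin{equation*}
  F_k\triangleq F(x_k)-F(x^*),\qquad d_k\triangleq\frac{x_{k+1}-x_k}{\eta},\qquad e_k\triangleq\nabla f(x_{k+1})-g_k .
\end{equation*}
Our only lemma describes a single iteration. It holds for every step size and does not depend on how $g_k$ was formed.

\begin{lem}\label{lem:step}
Under Assumptions \ref{asmp:lips}--\ref{asmp:reg}, for every $\eta>0$ and $k\ge0$,
\begin{equation}\label{eq:step}
  (1+\eta\mu)F_{k+1}-F_k\le\frac\eta2\left(\norm{e_k}^2-\norm{d_k}^2\right).
\end{equation}
\end{lem}

\begin{proof}
The optimality condition in \eqref{eq:piag} is $-g_k-d_k\in\partial r(x_{k+1})$. Adding $\nabla f(x_{k+1})$ shows that $v\triangleq e_k-d_k$ belongs to $\partial F(x_{k+1})$. Convexity and strong convexity of $F$ give, respectively,
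\begin{equation*}
  F_{k+1}-F_k\le\eta\ip{v}{d_k},\qquad
  F_{k+1}\le\ip{v}{x_{k+1}-x^*}-\frac\mu2\norm{x_{k+1}-x^*}^2\le\frac{\norm{v}^2}{2\mu}.
\end{equation*}
Add $\eta\mu$ times the second inequality to the first. The right-hand side becomes
\begin{equation*}
  \eta\ip{v}{d_k}+\frac\eta2\norm{v}^2=\frac\eta2\left(\norm{v+d_k}^2-\norm{d_k}^2\right),
\end{equation*}
and $v+d_k=e_k$.
\end{proof}

The right-hand side of \eqref{eq:step} may be positive at a given iteration. To obtain the main theorem, we show that its geometrically weighted sum never is.

\begin{thm}\label{thm:main}
Under Assumptions \ref{asmp:lips}--\ref{asmp:delay}, if $0<\eta\le\frac{1}{L(K+1)+\mu K}$, then the PIAG iterates satisfy
\begin{equation}\label{eq:main}
  F_k\le(1+\eta\mu)^{-k}F_0\qquad\text{for all }k\ge0 .
\end{equation}
\end{thm}

\begin{proof}
Let $\alpha\triangleq1+\eta\mu$. The step size condition and Bernoulli's inequality give $\eta L(K+1)\le1-\eta\mu K\le\alpha^{-K}\le1$, so that $\eta^2L^2(K+1)^2\le\alpha^{-K}$. By Assumptions \ref{asmp:lips} and \ref{asmp:delay},
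\begin{equation*}
  \norm{e_k}\le\frac1m\sum_{i=1}^m L_i\norm{x_{k+1}-x_{\tau_{i,k}}}\le\eta L\sj\norm{d_j}.
\end{equation*}
Using the Cauchy--Schwarz inequality, and then $\alpha^{k-K}\le\alpha^j$ for $j\ge k-K$, we get
\begin{equation*}
  \alpha^k\norm{e_k}^2\le\alpha^k\eta^2L^2(K+1)\sj\norm{d_j}^2\le\frac1{K+1}\sj\alpha^j\norm{d_j}^2 .
\end{equation*}
When this is summed over $k=0,\dots,N-1$, each index $j\le N-1$ occurs at most $K+1$ times on the right. Hence, multiplying \eqref{eq:step} by $\alpha^k$ and telescoping, we find for every $N\ge0$ that
\[
  \alpha^NF_N-F_0\le\frac\eta2\left(\sum_{k=0}^{N-1}\alpha^k\norm{e_k}^2-\sum_{k=0}^{N-1}\alpha^k\norm{d_k}^2\right)\le0 . \qedhere
\]
\end{proof}

A comparison of constants now recovers \cite[Theorem 3.4]{stronger} in its original form.

\begin{corr}\label{corr:original}
Let Assumptions \ref{asmp:lips}--\ref{asmp:delay} hold, and put $\bar\eta\triangleq\frac{16}{\mu}\big[\big(1+\frac1{48Q}\big)^{\frac1{K+1}}-1\big]$. For all $k\ge0$,
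\begin{align}
  F_k&\le\Big(1+\frac{\eta\mu}{16}\Big)^{-k}F_0 &&\text{if }0<\eta\le\bar\eta, \label{eq:orig1}\\
  F_k&\le\Big(1-\frac1{49Q(K+1)}\Big)^{k}F_0 &&\text{if }\eta=\bar\eta. \label{eq:orig2}
\end{align}
\end{corr}

\begin{proof}
We use $Q\ge1$ and the inequality $(1+t)^{1/(K+1)}\le1+\frac{t}{K+1}$ for $t\ge-1$. They give $\bar\eta\le\frac1{3L(K+1)}\le\frac1{L(K+1)+\mu K}$, so \eqref{eq:main} applies and implies \eqref{eq:orig1}. They also give
\begin{equation*}
  \Big(1+\frac{\bar\eta\mu}{16}\Big)^{-1}=\Big(1-\frac1{48Q+1}\Big)^{\frac1{K+1}}\le1-\frac1{49Q(K+1)},
\end{equation*}
so \eqref{eq:orig2} follows from \eqref{eq:orig1}.
\end{proof}

We close with the iteration complexity at the largest step size permitted by Theorem \ref{thm:main}. It replaces the factor $49Q$ in \cite[Corollary 3.5]{stronger} by $Q+1$.

\begin{corr}\label{corr:complexity}
Let Assumptions \ref{asmp:lips}--\ref{asmp:delay} hold, let $\eta=\frac1{L(K+1)+\mu K}$, and let $0<\epsilon<F_0$. Then $F_k\le\epsilon$ whenever $k\ge(Q+1)(K+1)\log(F_0/\epsilon)$.
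\end{corr}

\begin{proof}
For this step size, $(1+\eta\mu)^{-1}=1-\frac1{(Q+1)(K+1)}\le\exp\big(-\frac1{(Q+1)(K+1)}\big)$. The claim follows from \eqref{eq:main}.
\end{proof}

\end{document}
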